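# Worst-Case Performance of Annealing for the Information Distortion Problem

Claude

*Autonomous unpublished manuscript*

We determine, up to absolute constants, how much information annealing retains in the worst case when it is applied to the Information Distortion problem. The data are an arbitrary finite joint distribution. We assume that the annealing parameter at most doubles at each step, and that each step ascends to a local maximum. If the best clustering into $N$ classes carries information $I$, then annealing with $N$ classes eventually retains at least $c\,(\log N/N)(e^{I}-1-I)$, whatever the size of the data. This order is attained for every $N$ and $I$. With sufficiently many additional classes, in a number independent of the size of the data, annealing retains any prescribed fraction less than one of $I$. Finally, for fixed $N$ and small $I$, we find open sets of data for which every stationary point connected to the uniform solution carries information $O(I^2)$. For such data no branch of that component of the bifurcation diagram leads to the global maximum.

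## 1. INTRODUCTION

Let $X$ and $Y$ be finite random variables, and let $\Delta$ be the set of stochastic clusterings $q(Z|Y)$ of $Y$ into $N\ge2$ classes. We are concerned with the problem

$$I_N:=\max_{q\in\Delta}D(q),\qquad D(q):=I(X;Z),\tag{1}$$

which is NP-hard [11]. The Information Distortion method [4] attacks it by annealing [13]. One tracks local solutions of

$$\max_{q\in\Delta}\big(H(Z|Y)+\beta D(q)\big)\tag{2}$$

as $\beta\to\infty$, starting from the uniform clustering $q_{1/N}$.

Parker and Gedeon [12] used the $S_N$ symmetry of (2) to study the bifurcations that occur along the way. Their analysis is local and does not say how good the final clustering is. They ended by leaving open whether branches that bifurcate from $q_{1/N}$ later might lead to a global solution of (1). Explaining the practical success of annealing is a stated aim of the sequel [7]. We address these global questions.

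Put $\psi(t):=e^t-1-t$. Suppose that $\beta$ at most doubles at each step and that each step ascends to a local maximum (Definition 1). Our main result, Theorem 6, is that every such run satisfies

$$\lim_{k\to\infty}D(q_k)\ \ge\ c\,\frac{\log N}{N}\,\psi(I_N)\tag{3}$$

with an absolute constant $c>0$. The sizes of the alphabets of $X$ and $Y$ do not appear. No genericity or spectral gap is assumed, and it does not matter which local maximum is selected at a bifurcation. For small $I_N$ the bound is quadratic, like Cheeger's inequality. For $I_N\ge1/2$ it has order $e^{-(\log N-I_N)}\log N$, so annealing then retains a constant fraction of the optimum whenever $\log N-I_N$ is bounded.

Three further results complete the picture.

- The bound (3) is sharp up to an absolute constant. For every $N$, every information level and every admissible schedule, some data admit a run that attains it (Theorem 10).
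- Additional classes remove the loss. If $I_M\ge\varepsilon$ and $\log N$ exceeds a constant times $\frac{M}{\eta^3\varepsilon}\log\frac{4M}{\eta\varepsilon}$, then every run with $N$ classes eventually retains $(1-\eta)\varepsilon$ (Theorem 9). For $\varepsilon\le1$ and $\eta\le1/2$, a number of classes exponential in $M/\varepsilon$ is necessary.
- For fixed $N$, following more branches does not improve the quadratic law. There are open sets of data with $I_N\ge\varepsilon$ for which $D\le C_N\varepsilon^2$ on the entire connected component of $q_{1/N}$ in the bifurcation diagram (Theorem 12). For general data, this gives a negative answer to the closing question of [12].

The closest earlier results on annealing describe individual phase transitions. Rose [13] computed critical temperatures for squared error. Gedeon, Parker, Campion and Aldworth [6] related the first bifurcation of (2) to a relaxed normalized cut. Wu and Fischer [17] expressed the stability of Information Bottleneck solutions through a conditional maximal correlation, and Lemma 2 below is a relative of their criterion. Global guarantees for graduated optimization, such as [8], assume a favorable landscape. To our knowledge, no lower bound on the output of (2) in terms of $I_N$ has been published. Bhatt, Nazer, Ordentlich and Polyanskiy [1] study a different comparison, between $I_N$ and $I(X;Y)$. Bruno and Vaccaro [2] show that the related Information Bottleneck problem [15] is also NP-hard.

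The proof of (3) separates the values of $Y$ that are already partly committed to classes, which we call frozen, from the rest. Freezing costs entropy, and an ascending run can afford this only by gaining information. On the unfrozen values, the block structure of the Hessian emphasized in [12] turns local optimality into a spectral bound within each class. This bound limits what any competing clustering can extract from those values. Two ideas have precedents elsewhere. Local optimality serves as a spectral certificate in [10], and undecided variables are treated spectrally in Trevisan's algorithm [16].

Section 1.1 defines the runs we consider, and Section 2 fixes notation. Section 3 draws consequences from local optimality at a single value of $\beta$. The lower bounds are proved in Section 4, and Section 5 shows that (3) is sharp. Section 6 treats the connected component of the uniform solution, and Section 7 collects the conclusions.

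### 1.1. Annealing

Let $u$ be the uniform distribution on the $N$ classes. With the temperature $T=1/\beta$, set

$$\kappa(y):=KL(q(\cdot|y)\,\|\,u),\qquad R(q):=E\,\kappa(Y)=\log N-H(Z|Y),\qquad \Phi_T:=D-TR.$$

The cost function in (2) equals $\log N+\beta\,\Phi_T$. Since $D\le I(Y;Z)\le R$, the uniform clustering is a global maximizer for $T\ge1$. We may therefore start at $T=1$.

**Definition 1.** A *schedule* is a sequence $1=T_0>T_1>\cdots$ tending to $0$, with $T_{k+1}\ge T_k/2$. A *run* is a sequence $q_0=q_{1/N},q_1,\dots$ in $\Delta$ such that for every $k\ge1$:

(i) $q_k$ is a local maximizer of $\Phi_{T_k}$ on $\Delta$;

(ii) $\Phi_{T_k}(q_k)\ge\Phi_{T_k}(q_{k-1})$.

This is the Basic Annealing Algorithm of [12], with an optimization step that returns a local maximum no worse than the previous clustering. Runs exist for every schedule, since one may take global maximizers.

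## 2. PRELIMINARIES

### 2.1. Notation

Logarithms are natural, and the marginals $p(x)$ and $p(y)$ are positive. The letters $c$ and $C$ denote positive absolute constants.

- $K$ is the number of values of $Y$.
- $q^\nu(y):=q(\nu|y)$, and $p(\nu):=P(Z=\nu)$.
- $P_\nu$, $E_\nu$ and $\mathrm{Var}_\nu$ are conditional on $Z=\nu$.
- A set $B$ of values of $Y$ is identified with the event $Y\in B$.
- $I_M$ is the optimum in (1) with $M$ classes.
- For a run, $\beta_k:=1/T_k$, $D_k:=D(q_k)$, $R_k:=R(q_k)$ and $\varphi_k:=\Phi_{T_k}(q_k)$.

Terms conditioned on events of probability zero are omitted.

### 2.2. Elementary Inequalities

For a nonnegative function $v$ of $y$, let $\hat v(x)=\sum_yp(x,y)v(y)$ and

$$\ell(v):=\sum_x\hat v(x)\log\frac{\hat v(x)}{p(x)\,Ev(Y)}.$$

Then $D(q)=\sum_\nu\ell(q^\nu)$ and $\ell(1_B)=P(B)\,KL(p(X|B)\|p(X))$. The function $\ell$ is nonnegative, convex and homogeneous of degree one, and hence subadditive. By convexity, $I_M$ is attained by a partition of the values of $Y$.

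We use Pinsker's inequality [3] and two consequences of Jensen's inequality. The first is $KL\le\log(1+\chi^2)$. The second is

$$\sum_iw_i\log\frac{x_i}{w_i}\le w\log\frac{\sum_ix_i}{w},\qquad w=\sum_iw_i,\tag{4}$$

for positive $w_i$ and $x_i$.

Let $\iota:=\log\big(p(X|Z)/p(X)\big)$, so that $E\iota=D$. For every event $S$,

$$E[1_S\,\iota]\le D+\sqrt{2P(S)D}.\tag{5}$$

To see this, put $\omega(t)=t-1+e^{-t}\ge0$. Comparing derivatives gives $(1-e^{-t})^2\le2\omega(t)$ for $t\ge0$. Hence $t\le\omega(t)+\sqrt{2\omega(t)}$ for all real $t$. Since $Ee^{-\iota}\le1$, we have $E\,\omega(\iota)\le D$, and the Cauchy–Schwarz inequality gives (5).

## 3. LOCAL SOLUTIONS AT A FIXED TEMPERATURE

### 3.1. The Blocks of the Hessian

For a function $g$ of $y$, direct differentiation gives

$$\frac{d^2}{dt^2}\Big|_{t=0}\ell(q^\nu+t\,q^\nu g)=p(\nu)\,\mathrm{Var}_\nu\big(E_\nu[g|X]\big).\tag{6}$$

The constraint $q\in\Delta$ couples the classes. However, every block of $d^2D$ is positive semidefinite, and this allows us to isolate one class.

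**Lemma 2.** *Let $q$ be a local maximizer of $\Phi_T$, and let $p(\nu)>0$. If $g$ vanishes wherever $q^\nu>3/4$, then*

$$\mathrm{Var}_\nu\big(E_\nu[g|X]\big)\le4T\,E_\nu g^2.$$

**Proof.** Define a direction $v$ by

$$v^\nu=q^\nu g,\qquad v^{\nu'}=-\,q^{\nu'}\frac{q^\nu g}{1-q^\nu}\quad(\nu'\ne\nu),$$

with $v=0$ where $g=0$. Its components sum to zero, and it vanishes at every zero entry of $q$. Thus $q+tv\in\Delta$ for small $|t|$, and $\Phi_T$ is smooth along this segment even if $q$ lies on the boundary of $\Delta$. We have

$$d^2R[v,v]=E\sum_{\nu'}\frac{(v^{\nu'})^2}{q^{\nu'}}=E\,\frac{q^\nu g^2}{1-q^\nu}\le4\,p(\nu)E_\nu g^2.$$

By convexity of $\ell$, the quantity $d^2D[v,v]$ is at least the contribution (6) of class $\nu$. The lemma follows from $d^2D[v,v]\le T\,d^2R[v,v]$. □

### 3.2. Frozen Values

We call $y$ *frozen* for $q$ if $\kappa(y)\ge\frac18\log N$. By Markov's inequality,

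$$P(Y\text{ is frozen})\le8R(q)/\log N.\tag{7}$$

**Lemma 3.** *If $y$ is not frozen, then $q^\nu(y)\le3/4$ for all $\nu$, and*

$$w(y):=\sum_{\nu:\ q^\nu(y)\le e/\sqrt N}q^\nu(y)\ \ge\ \frac34.$$

**Proof.** The entropy of $q(\cdot|y)$ exceeds $\frac78\log N$. If some entry exceeded $3/4$, Fano's inequality would bound this entropy by $0.563+\frac14\log(N-1)$. That is less than $\frac78\log N$ for all $N\ge2$.

For the second claim, write

$$\kappa(y)=\sum_\nu\big(q^\nu\log(Nq^\nu)-q^\nu+1/N\big).$$

All terms are nonnegative, and a term with $q^\nu>e/\sqrt N$ is at least $\frac12q^\nu\log N$. Hence $\frac12(1-w(y))\log N\le\frac18\log N$. □

We next bound the information in an arbitrary partition of unfrozen values. The first estimate is useful when $D$ is small, and the second when it is large.

**Lemma 4.** *Let $q$ be a local maximizer of $\Phi_T$ and write $D=D(q)$. Let $S$ be a set of unfrozen values with $P(S)=s>0$, and let $B_1,\dots,B_M$ partition $S$. Then*

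$$\sum_i\ell(1_{B_i})\le s\log\Big(1+\frac{4MT}{s}\Big)+D+\sqrt{2sD},\tag{8}$$

$$\sum_i\ell(1_{B_i})\le s\log\frac{6(MT+\sqrt N)}{s}.\tag{9}$$

**Proof.** Let $B\subset S$. Lemmas 2 and 3, with $g=1_B$, give

$$\chi^2\big(p(X|B,\nu)\,\|\,p(X|\nu)\big)=\frac{\mathrm{Var}_\nu(P_\nu(B|X))}{P_\nu(B)^2}\le\frac{4T\,p(\nu)}{P(B,\nu)}.$$

Using $KL\le\log(1+\chi^2)$ and (4), we obtain

$$\sum_{i,\nu}P(B_i,\nu)\,KL\big(p(X|B_i,\nu)\,\|\,p(X|\nu)\big)\le s\log\Big(1+\frac{4MT}s\Big).\tag{10}$$

By subadditivity, $\sum_i\ell(1_{B_i})\le\sum_{i,\nu}\ell(q^\nu1_{B_i})$. The latter sum equals the left side of (10) plus $E[1_S\,\iota]$. Now (5) gives (8).

To prove (9), fix $B\subset S$ and define

$$g_\nu(y)=\begin{cases}1/w(y)&\text{if }y\in B\text{ and }q^\nu(y)\le e/\sqrt N,\\0&\text{otherwise.}\end{cases}$$

The random variable $G=g_Z(Y)$ satisfies $E[G|X,Y]=1_B(Y)$ and $EG^2\le\frac43P(B)$. By Jensen's inequality and Lemma 2,

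$$E\big[P(B|X)^2\big]\le E\big[E[G|X,Z]^2\big]\le4T\,EG^2+\sum_\nu p(\nu)(E_\nu g_\nu)^2.$$

We have $p(\nu)E_\nu g_\nu=E[q^\nu g_\nu]\le\frac{4e}{3\sqrt N}P(B)$, and also $E_\nu g_\nu\le\frac43P_\nu(B)$. Therefore

$$\frac{E[P(B|X)^2]}{P(B)}\le6T+\frac6{\sqrt N}\sum_\nu P_\nu(B).$$

Summed over $B=B_1,\dots,B_M$, the right side is at most $6(MT+\sqrt N)$. Finally,

$$\ell(1_B)\le P(B)\log\frac{E[P(B|X)^2]}{P(B)^2},$$

and (4) gives (9). □

## 4. THE INFORMATION RETAINED BY ANNEALING

### 4.1. The Cost of Freezing

Condition (ii) of Definition 1 can be written in two equivalent ways:

$$\varphi_{k+1}\ge\varphi_k+(T_k-T_{k+1})R_k,\tag{11}$$

$$\beta_{k+1}\varphi_{k+1}\ge\beta_k\varphi_k+(\beta_{k+1}-\beta_k)D_k.\tag{12}$$

These are discrete forms of thermodynamic integration. In particular $0=\varphi_0\le\varphi_1\le\cdots\le\log N$. Since $0\le D_k-\varphi_k\le T_k\log N$, the limit $\lim D_k=\lim\varphi_k$ exists.

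**Lemma 5.** *Suppose that a run has $D_n\le A$, and let $4T_n\le t\le1$. Then there is $k<n$ with*

$$T_k\le t,\qquad R_k\le4A/t,\qquad D_k\le5A.$$

**Proof.** By (11), $\varphi_k\le A$ for $k\le n$, and $\sum_{k<n}(T_k-T_{k+1})R_k\le A$. The intervals $(T_{k+1},T_k]$ with $k<n$ cover $(t/4,t/2]$. Among those that meet $(t/4,t/2]$, choose one with the least $R_k$. Then $tR_k/4\le A$ and $T_k\le2T_{k+1}\le t$. It follows that $D_k=\varphi_k+T_kR_k\le5A$. □

### 4.2. The Main Estimate

We allow the competing clustering to have $M\ge N$ classes. The case $M=N$ gives (3).

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every finite joint distribution, all $M\ge N\ge2$, and every run with $N$ classes,*

$$D(q_n)\ge c\,\frac{\log N}{M}\,\psi(I_M)\qquad\text{whenever }T_n\le c\,\frac{I_M}{M}.$$

**Proof.** Let $0<a\le M$, and put

$$A=\frac{a\log N}M,\qquad\vartheta=\min(1,\sqrt a),\qquad b=\max(a,\sqrt a).$$

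Note that $b=a/\vartheta=\vartheta\max(a,1)$. We first show that

$$D_n\le A\ \text{ and }\ T_n\le\frac{\sqrt a}{4M}\quad\Longrightarrow\quad I_M\le\log\max(a,1)+C\vartheta.\tag{13}$$

*Step 1: sorting the values of $Y$ by temperature.* Let $t_j=2^{-j}$. Since $b\le M$, there is $m\ge0$ with $b\le Mt_m<2b$. Then $t_m\ge4T_n$. Let $q^{(0)}=q_{1/N}$, and for $1\le j\le m$ let $q^{(j)}$ be the clustering that Lemma 5 provides for $t=t_j$.

Each $q^{(j)}$ is a local maximizer at a temperature at most $t_j$, and $D(q^{(j)})\le5A$. By (7), its frozen values have probability at most $32a/(Mt_j)$.

No value is frozen for $q^{(0)}$. We may therefore let $S_j$ be the set of $y$ for which $j$ is the largest index in $\{0,\dots,m\}$ such that $y$ is not frozen for $q^{(j)}$. These sets partition the values of $Y$. Write $s_j=P(S_j)$ and $i=m-j$. If $j<m$, all of $S_j$ is frozen for $q^{(j+1)}$. Hence

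$$Mt_j<2^{i+1}b\quad(i\ge0),\qquad s_j\le64\cdot2^{-i}\vartheta\quad(i\ge1).\tag{14}$$

*Step 2: splitting an optimal partition.* Intersect a partition that attains $I_M$ with the sets $S_j$. Use subadditivity of $\ell$, and apply Lemma 4 to $q^{(j)}$ and $S_j$. If $a\ge\sqrt M$, then $Mt_j\ge\sqrt N$ for all $j\le m$, and we use (9). Otherwise we use (8). In both cases

$$I_M\le\sum_{j=0}^ms_j\log\Big(1+\frac{24\cdot2^ib}{s_j}\Big)+\mathcal E,\tag{15}$$

where $\mathcal E=0$ if $a\ge\sqrt M$, and $\mathcal E=\sum_j\big(5A+\sqrt{10s_jA}\big)$ otherwise.

*Step 3: summation.* Since $b=\vartheta\max(a,1)$ and $\sum_js_j=1$, the sum in (15) is at most

$$\log\max(a,1)+\sum_js_j\log\Big(1+\frac{24\cdot2^i\vartheta}{s_j}\Big).$$

The function $s\mapsto s\log(1+x/s)$ is increasing and bounded by $x$. By (14), the last sum is at most

$$24\vartheta+64\vartheta\sum_{i\ge1}2^{-i}\log(1+4^i)\le C\vartheta.$$

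If $a<\sqrt M$, then $a\le\vartheta^2\sqrt M$, so $A\le\vartheta^2(\log M)/\sqrt M$. Also $m\le\log_2(M/\vartheta)$, and $\sum_j\sqrt{s_j}\le C$ by (14). Therefore

$$\mathcal E\le5\vartheta^2\,\frac{\log M}{\sqrt M}\Big(1+\log_2\frac M\vartheta\Big)+C\sqrt A\le C\vartheta.$$

This proves (13).

*Step 4: conclusion.* The conclusion of (13) implies $\psi(I_M)\le C_1a$ for an absolute constant $C_1\ge1$. For $a\ge1$ this follows from $\psi(t)\le e^t$, and for $a<1$ from $\psi(t)\le t^2e^t/2$.

We may assume $I_M>0$. Take $a=\psi(I_M)/(2C_1)$, which is at most $M$ because $I_M\le\log M$. For this $a$ the conclusion of (13) is false. Thus $D_n>a(\log N)/M$ whenever $T_n\le\sqrt a/(4M)$. Since $\psi(t)\ge t^2/2$, we have $\sqrt a\ge I_M/(2\sqrt{C_1})$, and the theorem follows. □

**Remark 7.** The algorithm of [12] perturbs $q_{k-1}$ before optimizing, so (ii) may hold only up to an error $e_k\ge0$. In that case the proof of Lemma 5 works for any $A\ge D_n+\sum_{k\le n}e_k$. Theorem 6 then holds with $\sum_{k\le n}e_k$ subtracted from the lower bound.

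### 4.3. Additional Classes

A local maximizer at low temperature with few frozen values leaves little for any clustering with few classes to add.

**Lemma 8.** *Let $q$ be a local maximizer of $\Phi_T$ whose frozen values have probability $\mu$. For every function $W$ of $Y$ with at most $M$ values,*

$$I(X;W|Z)\le4MT+\mu\log(M/\mu).$$

*In particular, $I_M\le D(q)+4MT+\mu\log(M/\mu)$.*

**Proof.** Split each level set of $W$ into its frozen and unfrozen parts. Refinement does not decrease conditional mutual information, so

$$I(X;W|Z)\le\sum_{B,\nu}P(B,\nu)\,KL\big(p(X|B,\nu)\,\|\,p(X|\nu)\big),$$

where $B$ ranges over these parts. The unfrozen parts contribute at most $4MT$ by (10). For a frozen part, the divergence is at most $\log(p(\nu)/P(B,\nu))$. By (4), the frozen parts contribute at most $\mu\log(M/\mu)$. The last assertion follows from $I(X;W)\le I(X;Z)+I(X;W|Z)$. □

The conclusion has the form of a weak regularity lemma [5, 14]. Here the regular partition is produced by annealing itself.

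**Theorem 9.** *Let $M\ge2$, $0<\varepsilon\le I_M$ and $0<\eta<1$. Suppose that*

$$\log N\ge2^{13}\,\frac{M}{\eta^3\varepsilon}\,\log\frac{4M}{\eta\varepsilon}.$$

*Then every run with $N$ classes satisfies $D(q_n)\ge(1-\eta)\varepsilon$ whenever $\beta_n\ge64M/(\eta^2\varepsilon)$.*

**Proof.** Put

$$\delta=\frac{\eta\varepsilon}4,\qquad x=\frac M\delta,\qquad\beta_-=\frac{4M}\delta,\qquad\beta_+=\frac{4\beta_-}\eta=\frac{64M}{\eta^2\varepsilon}.$$

Since $\varepsilon\le\log M$, we have $x\ge4e$ and $\beta_->1$.

We claim that $D_k\ge\varepsilon-2\delta$ whenever $\beta_-\le\beta_k\le\beta_+$. We may suppose that $D_k<\varepsilon$. From $\varphi_k\ge0$ we get $R_k\le\beta_kD_k\le64M/\eta^2$. By (7) and the assumption on $N$, the frozen values of $q_k$ have probability $\mu\le\delta/(4\log x)$. The function $\mu\log(eM/\mu)$ increases on $(0,M]$, so

$$\mu\log\frac M\mu\le\delta\,\frac{\log(4e\,x\log x)}{4\log x}\le\delta.$$

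Since $4MT_k\le\delta$, Lemma 8 proves the claim.

Let $k_-$ and $k_+$ be the first indices at which $\beta_k\ge\beta_-$ and $\beta_k\ge\beta_+$, respectively. Then $\beta_{k_-}\le2\beta_-$. Summing (12) over $k_-\le k<k_+$ gives

$$\varphi_{k_+}\ge\Big(1-\frac{\beta_{k_-}}{\beta_{k_+}}\Big)(\varepsilon-2\delta)\ge\Big(1-\frac\eta2\Big)^2\varepsilon\ge(1-\eta)\varepsilon.$$

Finally, $D_n\ge\varphi_n\ge\varphi_{k_+}$ for $n\ge k_+$. □

## 5. RUNS THAT ATTAIN THE BOUND

### 5.1. Sharpness for Every Number of Classes

In the examples below, $Y$ contains an informative label $V$ and a less informative label $U$. The label $U$ destabilizes the uniform solution first, and the run freezes on it.

We need two facts. First, let

$$\rho^2:=\max\{\mathrm{Var}(E[g(Y)|X]):\mathrm{Var}\,g(Y)=1\}.$$

By (6), the Hessian of $\Phi_T$ at $q_{1/N}$ is

$$v\mapsto N\sum_\nu\big(\mathrm{Var}(E[v^\nu|X])-T\,E(v^\nu)^2\big).$$

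So $q_{1/N}$ is a local maximizer for $T>\rho^2$.

Second, let $V$ be uniform on $\{1,\dots,M\}$, and let $L$ be a uniformly chosen $r$-element subset containing $V$. Then $L$ is uniform among all $r$-element subsets, and $E[g(V)|L]$ is the mean of $g$ over $L$. The variance formula for sampling without replacement gives the second of the following identities:

$$KL\big(p(L|V=v)\,\|\,p(L)\big)=\log\frac Mr,\qquad\mathrm{Var}(E[g|L])=\frac{M-r}{r(M-1)}\mathrm{Var}\,g\le\frac{\mathrm{Var}\,g}r.\tag{16}$$

**Theorem 10.** *There is an absolute constant $C$ with the following property. For all $M,N\ge2$, every $0<\varepsilon\le\log M$ and every schedule, there are a finite joint distribution with $I_M\ge\varepsilon$ and a run with $N$ classes such that*

$$D(q_k)\le C\,\frac{\log N}M\,\psi(\varepsilon)\qquad\text{for all }k.$$

**Proof.** Let $U$ and $V$ be independent and uniform on $\{1,\dots,N\}$ and $\{1,\dots,M\}$. In the local estimates below, the constants $\gamma>0$ and those implicit in $O(\cdot)$ may depend on the example.

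*Case 1: $\varepsilon\ge1/24$.* In this range $e^\varepsilon\le C\psi(\varepsilon)$. Let $r=\lfloor Me^{-\varepsilon}\rfloor$, so that $r\ge Me^{-\varepsilon}/2$. If $r\le2$, take $X=Y=V$. Then $I_M=\log M$, and every run has $D\le\log N\le3e^\varepsilon(\log N)/M$.

If $r\ge3$, choose $\alpha\in(1/r,2/r)$ outside the schedule. Let $Y=(U,V)$ and $X=(X',L)$. Here $X'$ equals $U$ with probability $\alpha$ and is blank otherwise, this choice being independent of everything else. By (16), $I_M\ge I(L;V)\ge\varepsilon$. The conditional expectation operator is a tensor product, so $\rho^2\le\max(\alpha,1/r)=\alpha$.

Let $q^U$ be the clustering $Z=U$. For every $q$,

$$\Phi_T(q)=\alpha I(U,L;Z)+(1-\alpha)I(L;Z)-TR\le(\alpha-T)R+I(L;Z),$$

with equality at $q^U$. At a small distance $\delta$ from $q^U$ we have $R\le\log N-\gamma\delta$. We also have $I(L;Z)=O(\delta^2)$, because at $q^U$ the pair $(L,Z)$ has a strictly positive product law. Thus $q^U$ is a local maximizer for $T<\alpha$, and its value $(\alpha-T)\log N$ is positive.

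Taking $q_k=q_{1/N}$ for $T_k>\alpha$ and $q_k=q^U$ for $T_k<\alpha$ gives a run with

$$D_k\le\alpha\log N\le4e^\varepsilon(\log N)/M.$$

*Case 2: $\varepsilon<1/24$.* Put $s=6\varepsilon<1/4$ and $r=\lfloor M/2\rfloor\ge M/3$. Choose

$$\alpha_1\in\Big(\frac{3s}{2M},\frac{2s}M\Big),\qquad\alpha_0=2s\alpha_1,\qquad\alpha=\alpha_0+\alpha_1<\frac12,$$

so that neither $\alpha_0$ nor $\alpha$ belongs to the schedule. Let $Y=(J,U,V)$, where $J\in\{0,1\}$ is independent of $(U,V)$ and $P(J=1)=s$. Define three observations:

- $X_0=(J,U)$.
- $X_1=U$ if $J=1$, and $X_1$ is blank if $J=0$.
- $X_2=L$ if $J=1$, and $X_2$ is an independent uniform $r$-element subset if $J=0$.

Independently of $Y$, select $X_0$, $X_1$, $X_2$ or no observation, with probabilities $\alpha_0$, $\alpha_1$, $\frac12$ and $\frac12-\alpha$. Let $X$ record the selection and the observed value. Then

$$D=\alpha_0I(X_0;Z)+\alpha_1I(X_1;Z)+\tfrac12I(X_2;Z).$$

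Consider the partition into the sets $\{J=1,V=v\}$ for $v<M$ and one remaining class. By (16),

$$I_M\ge\frac s2\Big(1-\frac1M\Big)\log2\ge\varepsilon.$$

To bound $\rho^2$, write a centered function as $g=g_1+g_2$ with $g_1=E[g|J,U]$. Given $X_0$ or $X_1$, the conditional expectation of $g_2$ vanishes. Given $X_2$, that of $g_1$ vanishes, because $X_2$ is independent of $(J,U)$. Moreover, $E[g_2|X_2]$ is $s$ times the mean over $X_2$ of the centered function $v\mapsto E[g_2|J=1,V=v]$. By (16),

$$\mathrm{Var}(E[g|X])\le\alpha\,Eg_1^2+\frac s{2r}\,Eg_2^2\le\alpha\,Eg^2.$$

Hence $q_{1/N}$ is a local maximizer for $T>\alpha$.

Let $q'$ assign $Z=U$ when $J=1$ and a uniform class when $J=0$. Let $q''$ assign $Z=U$ always. For an arbitrary $q$, put $R^{(j)}=E[1_{J=j}\,\kappa(Y)]$. Let $p_Z$ be the law of $Z$, and let $\pi$ be its law given $J=0$. For any observation $O$,

$$I(O;Z)=E\,KL(p(Z|O)\|u)-KL(p_Z\|u).$$

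Applying this to $X_0$ and $X_1$ and using convexity of $KL$, we get

$$\Phi_T(q)\le(\alpha-T)R^{(1)}+(\alpha_0-T)R^{(0)}+\mathcal R(q),\tag{17}$$

where

$$\mathcal R(q)=\alpha_1(1-s)KL(\pi\|u)-\alpha\,KL(p_Z\|u)+\tfrac12I(X_2;Z).$$

At $q_{1/N}$, $q'$ and $q''$, equality holds in (17) and $\mathcal R=0$.

Let $q$ be near $q'$ or $q''$, and let $\delta$ be its distance from that point in the coordinates with $J=1$. The joint law of $(X_2,Z)$ differs from the product of its marginals by $O(\delta)$, so $I(X_2;Z)=O(\delta^2)$. With $z=\pi-u$ we have $p_Z-u=(1-s)z+O(\delta)$. Also $KL(u+z\|u)=\frac N2|z|^2(1+o(1))$. Since

$$\alpha(1-s)=\alpha_1(1+2s)(1-s)>\alpha_1,$$

it follows that

$$\mathcal R(q)\le-\gamma|z|^2+O(\delta|z|+\delta^2)\le O(\delta^2).$$

On the other hand, $R^{(1)}\le s\log N-\gamma\delta$. The quantity $R^{(0)}$ is minimal at $q'$ and maximal at $q''$. Thus (17) shows that $q'$ is a local maximizer for $\alpha_0<T<\alpha$, and that $q''$ is one for $T<\alpha_0$.

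Let $q_k$ be $q_{1/N}$, $q'$ or $q''$ according as $T_k>\alpha$, $\alpha_0<T_k<\alpha$ or $T_k<\alpha_0$. Condition (ii) follows from equality in (17). Along this run,

$$D_k\le(\alpha_0+s\alpha_1)\log N\le216\,\varepsilon^2\,\frac{\log N}M\le432\,\psi(\varepsilon)\frac{\log N}M.\qquad\square$$

The explicit runs just constructed cross no barriers. Whenever $q_k\ne q_{k-1}$, the function $\Phi_{T_k}$ increases along the straight segment from $q_{k-1}$ to $q_k$, since the displayed upper bounds for $\Phi_T$ are equalities there.

For $\varepsilon\le1$ we have $\psi(\varepsilon)\le\varepsilon^2$. Theorem 10 therefore shows that a guarantee of $\varepsilon/2$ for all data with $I_M\ge\varepsilon$ requires $\log N\ge cM/\varepsilon$. In this range, and for fixed $\eta\le1/2$, the condition on $\log N$ in Theorem 9 is optimal up to its logarithmic factor.

### 5.2. The Role of the Hypotheses

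**Proposition 11.** *Fix $N\ge2$, and make any one of the following changes in Definition 1:*

1. *replace local maximizers by stationary points;*
2. *omit condition (ii);*
3. *omit the condition $T_{k+1}\ge T_k/2$;*
4. *replace $\Phi_T$ by the Information Bottleneck function $I(X;Z)-T\,I(Y;Z)$, keeping $N$ classes.*

*Then there are runs for which $I_N$ is arbitrarily close to $\log N$ while $\sup_kD(q_k)$ is arbitrarily small.*

**Proof.** Let $X=Y$ have $N-1$ rare values of probability $\tau$ each, and $N$ further equally likely values. Then $I_N\to\log N$ as $\tau\to0$. In case 1, take $q_k=q_{1/N}$ for all $k$.

Let $q^\flat$ give each rare value its own class and put all other values in the last class. Then $D(q^\flat)\to0$ as $\tau\to0$. The two cost functions are

$$H(Z)-(1-T)H(Z|Y)-T\log N\qquad\text{and}\qquad(1-T)\big(H(Z)-H(Z|Y)\big).$$

At a small distance $\delta$ from $q^\flat$, the term $H(Z)$ changes by $O(\delta)$, while $H(Z|Y)\ge\gamma\delta\log(1/\delta)$. So $q^\flat$ is a local maximizer of both functions for every $T<1$. In cases 2–4, take $q_k=q^\flat$ for $k\ge1$. In case 3, condition (ii) holds once we choose $T_1<D(q^\flat)/\log N$. □

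## 6. THE COMPONENT OF THE UNIFORM SOLUTION

A continuation method such as the one in [12] can follow unstable branches, pass around folds, and switch branches at every bifurcation. We show that for fixed $N$ this does not improve the exponent $2$.

Let $p(x,y)>0$ for all $x$ and $y$. Let $\mathcal S$ be the set of pairs $(q,\beta)\in\operatorname{Int}\Delta\times[0,\infty)$ at which $q$ is stationary for (2). The Lagrange conditions read

$$q(\nu|y)=\frac{\exp\big(-\beta\,KL(p(X|y)\|p(X|\nu))\big)}{\sum_{\nu'}\exp\big(-\beta\,KL(p(X|y)\|p(X|\nu'))\big)}.\tag{18}$$

The divergences are bounded, so $\mathcal S$ stays away from the boundary of $\Delta$ for bounded $\beta$. Let $\mathcal C$ be the connected component of $\mathcal S$ that contains $\{q_{1/N}\}\times[0,\infty)$.

**Theorem 12.** *For each $N\ge2$ there are $C_N,\varepsilon_N>0$ with the following property. Let $X$ take at least two values, let $K\ge N+1$, and let $0<\varepsilon<\varepsilon_N$. Then there is a nonempty open set of positive joint distributions on these alphabets for which*

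$$I_N\ge\varepsilon\qquad\text{and}\qquad D(q)\le C_N\varepsilon^2\quad\text{for all }(q,\beta)\in\mathcal C.$$

**Proof.** Put $s=8\varepsilon$ and $d_i=s(16N^2)^i$ for $1\le i\le N$. Take $\varepsilon_N$ so small that $d_N<1/2$.

First let $Y\in\{0,\dots,N\}$, with $p(0)=s$ and $p(i)=(1-s)/N$ for $i\ge1$. Let $X\in\{-1,1\}$ satisfy

$$E[X|Y=0]=\tfrac12,\qquad E[X|Y=i]=-d_i.$$

Denote by $\pi_\theta$ the law on $\{-1,1\}$ with mean $\theta$. Pinsker's inequality and $KL\le\chi^2$ give

$$KL(\pi_\theta\|\pi_{\theta'})\ge\tfrac12(\theta-\theta')^2,\qquad KL(\pi_\theta\|\pi_0)\le\theta^2.\tag{19}$$

We have $EX<0$. Giving $Y=0$ its own class shows that $I_N\ge s\,KL(\pi_{1/2}\|\pi_{EX})>s/8=\varepsilon$.

Write $\theta_\nu=E_\nu X$. We claim that no point of $\mathcal S$ has a class with $\theta_\nu=0$. Suppose that such a class exists. For each $i\ge1$, let $\nu(i)$ minimize $KL(\pi_{-d_i}\|\pi_{\theta_\nu})$ over all classes. Comparing $\nu(i)$ with the class of mean zero and using (19), we get $(\theta_{\nu(i)}+d_i)^2\le2d_i^2$. Hence

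$$\theta_{\nu(i)}>-3d_i.\tag{20}$$

By (18), $q(\nu(i)|i)\ge1/N$, whatever the value of $\beta$. Therefore

$$p(\nu(i))\,\theta_{\nu(i)}\le\frac s2-\frac{(1-s)d_i}{N^2}<-\frac{d_i}{4N^2}.\tag{21}$$

Since $p(\nu(i))\le1$, the number $\theta_{\nu(i)}$ lies in $\big(-3d_i,\,-d_i/(4N^2)\big)$. These $N$ intervals are disjoint, because $d_{i+1}/(4N^2)=4d_i$, and none contains $0$. We have thus found $N+1$ distinct classes. This contradiction proves the claim.

Each $\theta_\nu$ is continuous on $\mathcal C$ and equals $EX<0$ at $q_{1/N}$. It follows that $-d_N\le\theta_\nu<0$ throughout $\mathcal C$. By (19),

$$D(q)\le\sum_\nu p(\nu)\,KL\big(p(X|\nu)\,\|\,\pi_0\big)\le d_N^2\qquad\text{on }\mathcal C.\tag{22}$$

For larger alphabets, split $Y=0$ into identical copies, and split $X=1$ into copies in fixed positive proportions independent of $Y$. Read $\theta_\nu$ as the conditional mean of the original sign, and $\pi_\theta$ as the corresponding split law. The argument is unchanged.

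Finally, perturb the joint distribution. Each $p(X|\nu)$ is a convex combination of the laws $p(X|y)$. As the perturbation tends to zero, it is therefore within $o(1)$ of $\pi_{\theta_\nu}$, uniformly in $q$. All these laws are bounded away from zero. Hence the estimates leading to (20), (21) and (22) change by $o(1)$, uniformly in $q$ and $\beta$.

For all small perturbations, the strict inequalities (20) and (21) persist, as do $EX<0$ and $I_N>\varepsilon$. The bound (22) persists with $2d_N^2$ in place of $d_N^2$. We may take $C_N=128\,(16N^2)^{2N}$. □

The maximum of $\Phi_T$ tends to $I_N$ as $T\to0$. So if $C_N\varepsilon<1$, the global maximizers of (2) lie outside $\mathcal C$ for all large $\beta$. This obstruction is not caused by computational hardness. It already occurs for binary $X$, where (1) can be solved in polynomial time [9].

## 7. THE WORST CASE OF ANNEALING

Let $\mathcal A_{N,M}(\varepsilon)$ be the infimum of $\lim_kD(q_k)$ over all finite joint distributions with $I_M\ge\varepsilon$ and all runs with $N$ classes. Theorems 6 and 10 determine its order.

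**Corollary 13.** *There are absolute constants $c,C>0$ such that for $2\le N\le M$ and $0<\varepsilon\le\log M$,*

$$c\,\frac{\log N}M\,(e^\varepsilon-1-\varepsilon)\ \le\ \mathcal A_{N,M}(\varepsilon)\ \le\ C\,\frac{\log N}M\,(e^\varepsilon-1-\varepsilon).$$

*The same bounds hold if the infimum is restricted to any one schedule.*

Thus cooling more slowly than by a factor of two per step improves the guarantee for all runs by at most a constant factor. Additional classes do help: Theorem 9 gives $\liminf_{N\to\infty}\mathcal A_{N,M}(\varepsilon)\ge\varepsilon$.

We have not optimized the constants, and we do not bound the time needed to reach a local maximum at each step. Theorem 12 does not decide whether the optimum for the particular Four Blob data of [12] is connected to $q_{1/N}$. The order of $\mathcal A_{N,M}$ for general $N>M$, and the best dependence on $N$ in Theorem 12, remain open.
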